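# The Cost of Weak Weights in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) with weak weights tend to be low order interaction models. We determine how many hidden nodes it takes to compensate for a bound $w$ on every weight, when biases and thresholds are unrestricted. For every non-linear activation function of bounded slope, the answer is set by the distance $\tau$ from the real axis to the zeros of the moment generating function of the hidden prior. Any RBM whose activation function has bounded slope can be approximated in log-probability by one with weights at most $w$. The number of hidden nodes used is $e^{(\pi\tau+o(1))/w}$ times a polynomial in the original size, the largest original weight and the inverse error. A lower bound for the parity model shows that the constant $\pi\tau$ is optimal. We also show that, for RBMs of polynomial size on $N$ visible nodes, weights at most $w$ are as expressive as polynomially large weights exactly when $w=\Omega(1/\log N)$. For the standard RBM the exponent is $\pi^2/w$, the smallest possible at its slope. For the Exponential activation function, whose slope is unbounded, the number of nodes needed for the same targets has a bound independent of $w$.

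## 1 Introduction

Constructions showing what a neural network can represent usually rely on strong connections, which drive the units into saturation and make them act as logical gates. Trained networks often have weak connections. It is therefore natural to ask how much representational power is lost when the connections are kept weak, and whether adding units can restore it.

For the Restricted Boltzmann Machine (RBM), this question can be posed in terms of interactions. Bulso and Roudi (2021) wrote the marginal over the visible nodes exactly as a model of interacting binary variables. They found that, to leading order in the weights, an interaction of order $s$ is

$$I^{(s)}_{k_1,\dots,k_s}\simeq\sum_\mu \kappa^{(s)}_\mu\, w_{k_1,\mu}\cdots w_{k_s,\mu},\tag{1}$$

where $\kappa^{(s)}_\mu$ is a cumulant of hidden node $\mu$. In this regime the interactions decay roughly as $w^s$, and different activation functions behave alike. Their experiments on MNIST support both conclusions. Eq. (1), however, is an expansion at fixed $s$. It does not describe high orders, nor what many weak nodes can do together.

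In this paper we determine how far these conclusions extend. Section 2 attaches a number $\tau$ to each non-linear activation function of bounded slope. Section 3 finds, to exponential accuracy, the largest interaction that a weak node can induce at orders $s\sim1/w$. It follows that a parity interaction on sufficiently many nodes requires $e^{(\pi\tau-o(1))/w}$ weak nodes. Section 4 proves the converse: up to polynomial factors, $e^{(\pi\tau+o(1))/w}$ weak nodes suffice for parity of any order, and for any RBM with an activation function of bounded slope. Section 5 treats the Step, ReLU and Exponential activation functions. We summarise in section 6 and discuss earlier work in section 7.

## 2 Weak RBMs and the zeros of the moment generating function

Consider $N$ visible nodes $\mathbf v\in\{0,1\}^N$ and $M$ hidden nodes with potentials $U(z_\mu)+c_\mu z_\mu$. Let $\rho\propto e^{-U}$ be the hidden prior, discrete or continuous, and set

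$$L(q)=\int e^{qz}\rho(dz),\qquad K(q)=\log L(q).$$

The marginal $Q$ over the visible nodes is given by

$$\log Q(\mathbf v)=\mathrm{const}+\mathbf b\cdot\mathbf v+\sum_{\mu=1}^M K\Big(\sum_i w_{i,\mu}v_i-c_\mu\Big).\tag{2}$$

We call the RBM, or one of its hidden nodes, *$w$-weak* if all its weights satisfy $|w_{i,\mu}|\le w$. We always take $0<w\le1$. The biases $b_i$ and thresholds $c_\mu$ are unrestricted.

The mean activation of a hidden node is $K'$, and its conditional variance is $K''$. We say that the activation function has *bounded slope* if $K$ is finite on $\mathbb R$ and $\Lambda=\sup K''<\infty$. We call it *non-linear* if $K'$ is not affine. Both conditions hold for Step nodes ($\Lambda=1/4$), for ReLU nodes ($\Lambda=1$) and for every non-constant bounded hidden variable.

We assume both conditions throughout sections 2–4. The letter $C$ denotes constants that depend only on $K$ and on auxiliary parameters held fixed, such as $\eta$ below.

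### 2.1 The zero-free strip

The function $L$ is entire. Define

$$\tau=\inf\{|\mathrm{Im}\,\zeta| : L(\zeta)=0\}.$$

**Lemma 1.** *We have $\pi/(2\sqrt\Lambda)\le\tau<\infty$. For each $\tau'<\tau$, every derivative of $K$ of order at least two is analytic and bounded on the strip $|\mathrm{Im}\,q|\le\tau'$.*

*Proof.* We have

$$|L(x+iy)|\le L(x)\le \exp\big(K'(0)x+\Lambda x^2/2\big).\tag{3}$$

If $L$ had no zeros, Hadamard's factorisation theorem would make $K$ a polynomial of degree at most two. Hence $\tau<\infty$.

Next, $\cos u\ge(\pi^2/4-u^2)/\pi$ for all real $u$, since the difference is minimised at $u=\pm\pi/2$. Take $u=y(z-K'(x))$ and average over the law $e^{xz}\rho(dz)/L(x)$. This gives

$$|L(x+iy)|/L(x)\ge(\pi^2/4-\Lambda y^2)/\pi,$$

which proves the lower bound on $\tau$. This is the classical bound on the first zero of a characteristic function (see Ushakov, 1999).

Finally, fix a real $x$. The function $K(x+q)-K(x)-K'(x)q$ is analytic on $|q|<\tau$, vanishes at $0$, and has real part at most $\Lambda\tau^2/2$. The Borel–Carathéodory inequality and Cauchy's estimates bound its derivatives on $|q|\le\tau'$, uniformly in $x$. ∎

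### 2.2 High frequencies in the activation function

By Lemma 1, the part of $K$ at frequency $t$ is at most about $e^{-\tau t}$. We now show that this size is attained near every large frequency.

Put $k=K'''$. Fix a Schwartz function $\varphi\ge0$ with $\int\varphi=1$ and $\varphi(0)>0$, whose Fourier transform is supported in $[-1,1]$. It extends to an entire function with $|\varphi(x+iy)|\le Ce^{|y|}$. Define

$$H_{t,\delta}(x)=\int k(x+c)\,e^{itc}\,\delta\varphi(\delta c)\,dc .\tag{4}$$

**Lemma 2.** *For every $\eta\in(0,1)$ there are $T_0\ge1$ and $\delta_0\in(0,1/2]$ with the following property. Whenever $T\ge T_0$ and $0<\delta\le\delta_0$, some $t\in[T,(1+\eta)T]$ satisfies*

$$|H_{t,\delta}(0)|\ge\delta e^{-(\tau+\eta)T}.$$

*Proof.* Choose a zero $\zeta$ of $L$, of multiplicity $\ell$, and a number $\gamma\in(0,\eta/2)$, such that $0<(1+\gamma)\,\mathrm{Im}\,\zeta<\tau+\eta/2$. The function

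$$g(q)=L(q)^3(q-\zeta)^{2-3\ell}e^{-2\Lambda q^2}$$

is entire and has a double zero at $\zeta$. The function $k$ has a triple pole at $\zeta$, while $kL^3=L^2L'''-3LL'L''+2L'^3$ is entire. The only singularity of $kg$ is therefore a simple pole at $\zeta$, with some residue $r\ne0$.

By Eq. (3) and Cauchy's estimates, $g$ and $kg$ have Gaussian decay in every horizontal strip. Put $u=(1+\gamma)T$. Shifting the contour upwards gives, for every fixed $Y>\mathrm{Im}\,\zeta$ and uniformly in $\delta\le1$,

$$\int k(x)g(x)\varphi(\delta x)e^{iux}dx=2\pi i\,r\,\varphi(\delta\zeta)e^{iu\zeta}+O_Y(e^{-Yu}).\tag{5}$$

For small $\delta$ and large $T$, this has modulus at least $C^{-1}e^{-(\tau+\eta/2)T}$.

Write $g(x)=\int\hat g(\xi)e^{i\xi x}d\xi$. Contour shifting also shows that $\hat g$ and $\hat g'$ decay faster than every exponential. Let $\hat g_1$ be $\hat g$ times a smooth cutoff that is supported in $|\xi|\le\gamma T$ and equals one on $|\xi|\le\gamma T/2$. By Cauchy–Schwarz and Plancherel, $\|g-g_1\|_1$ decays faster than every exponential in $T$.

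Since $k$ and $\varphi$ are bounded on $\mathbb R$, the lower bound on Eq. (5) survives when $g$ is replaced by $g_1$. The integral then equals

$$\delta^{-1}\int\hat g_1(\xi)H_{u+\xi,\delta}(0)\,d\xi.$$

Here $\|\hat g_1\|_1\le C$ and $u+\xi\in[T,(1+\eta)T]$, which proves the claim for large $T$. ∎

## 3 Interactions induced by weak hidden nodes

### 3.1 The largest interaction of a given order

Let $D_\theta f(x)=\frac12[f(x+\theta/2)-f(x-\theta/2)]$. By the mapping of Bulso and Roudi (2021), a node with threshold $c$ and weights $\theta_1,\dots,\theta_s$ to $s\ge2$ visible nodes contributes

$$I^{(s)}=2^s\,(D_{\theta_1}\cdots D_{\theta_s}K)\Big(\tfrac12\sum_i\theta_i-c\Big)$$

to their joint interaction. Let $A_s(w)$ be the supremum of $2^{-s}|I^{(s)}|$ over all $w$-weak nodes. Since $D_\theta$ does not increase the supremum norm, $A_s(w)$ is non-increasing in $s$.

**Theorem 1.** *For a non-linear activation function of bounded slope, if $w\to0$ and $sw\to\sigma\in(0,\infty)$, then $w\log A_s(w)\to-R(\sigma)$, where*

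$$R(\sigma)=\min_{0<\vartheta\le\pi/2}\big[2\tau\vartheta-\sigma\log\sin\vartheta\big]=2\tau\arctan\frac{\sigma}{2\tau}+\frac\sigma2\log\Big(1+\frac{4\tau^2}{\sigma^2}\Big).\tag{6}$$

*Proof.* We use a standard fact about a smooth Fourier multiplier $m$ supported in an interval of length four. By Cauchy–Schwarz and Plancherel, its kernel has $L^1$ norm at most $C\max(|m|+|m'|)$. The same quantity therefore bounds its norm on bounded functions.

For the upper bound, fix $0<\tau''<\tau'<\tau$. Take a partition of unity in frequency formed by the integer translates of one smooth function. It gives $K''=\sum_{j\in\mathbb Z}f_j$, where $f_j$ has spectrum in $[j-1,j+1]$. Shifting the contour in the convolution that defines $f_j$ gives $\|f_j\|_\infty\le Ce^{-\tau'|j|}$, by Lemma 1.

The multiplier of $D_\theta$ is $i\sin(t\theta/2)$. For $|\theta|\le w$ its modulus is at most

$$S(t)=\sin\big(\tfrac12\min(|t|w,\pi)\big).$$

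The multiplier $m$ of $D_{\theta_3}\cdots D_{\theta_s}$ thus satisfies $|m|+|m'|\le(1+sw)S^{s-3}$. We also have $\|D_{\theta_1}D_{\theta_2}f\|_\infty\le\frac14w^2\|f''\|_\infty$. Hence

$$A_s(w)\le C(1+sw)\sum_je^{-\tau'|j|}S(|j|+2)^{s-3}\le C(1+sw)\max_{t\ge0}e^{-\tau''t}S(t)^{s-3}.$$

Substituting $\vartheta=tw/2$, taking the limit and letting $\tau''\to\tau$ gives $\limsup w\log A_s(w)\le-R(\sigma)$.

For the lower bound, let $\vartheta=\arctan(\sigma/2\tau)$, which is the minimiser in Eq. (6). Choose $\eta$ so small that $(1+\eta)\vartheta<\pi/2$. Take $t$ from Lemma 2 with $T=2\vartheta/w$ and $\delta=\delta_0$.

The function $H_{t,\delta_0}$ is obtained from $D_w^sK$ by the multiplier $(i\xi)^3(i\sin(\xi w/2))^{-s}$ times a fixed smooth bump centred at $-t$. Since $sw$ is bounded, this multiplier has norm at most $Ct^3(\sin\vartheta)^{-s}$. Therefore

$$A_s(w)\ge\|D_w^sK\|_\infty\ge C^{-1}t^{-3}(\sin\vartheta)^s\,e^{-2(\tau+\eta)\vartheta/w}.$$

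Taking the limit and then letting $\eta\to0$ completes the proof. ∎

The function $R$ increases to the finite limit $\pi\tau$. The decay of interactions with their order thus ends at orders proportional to $1/w$. Indeed, the largest $|I^{(s)}|$ has exponent $(\sigma\log2-R(\sigma))/w$. This decreases until $\sigma=2\tau/\sqrt3$, then increases, and is eventually positive.

### 3.2 A lower bound on the number of hidden nodes

Let $\chi(\mathbf v)=(-1)^{\sum_iv_i}$, and consider the parity model

$$P_{\rm par}(\mathbf v)=2^{-N}\big(1+\chi(\mathbf v)\tanh1\big)\propto e^{\chi(\mathbf v)}.$$

In $\pm1$ variables this is a single $N$-spin interaction. Its Kullback–Leibler divergence from the uniform distribution $P_0$ is $D(P_{\rm par}\|P_0)=\tanh1-\log\cosh1>0.32$.

**Theorem 2.** *Fix a non-linear activation function of bounded slope and $\eta>0$. There are $\sigma,w_0>0$ such that, for $w\le w_0$ and $N\ge\sigma/w$, every $w$-weak RBM with $M$ hidden nodes satisfies*

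$$D(P_{\rm par}\|Q)\ge D(P_{\rm par}\|P_0)-M\,e^{-(\pi\tau-\eta)/w}.$$

*Proof.* Choose $\sigma$ with $R(\sigma)>\pi\tau-\eta$. For small $w$, Theorem 1 and monotonicity give

$$A_N(w)\le A_{\lceil\sigma/w\rceil}(w)\le e^{-(\pi\tau-\eta)/w}.$$

Write $\langle\cdot\rangle_0$ for the uniform average. Each hidden node contributes $\pm2^{-N}I^{(N)}$ to $\langle\chi\log Q\rangle_0$, and the affine terms contribute nothing. Jensen's inequality gives $\langle\log Q\rangle_0\le-N\log2$. Hence

$$\sum_{\mathbf v}P_{\rm par}\log Q=\langle\log Q\rangle_0+\langle\chi\log Q\rangle_0\tanh1\le-N\log2+MA_N(w).\qquad∎$$

A weak RBM with far fewer than $e^{(\pi\tau-\eta)/w}$ nodes thus gains almost no likelihood over the uniform model, however its parameters are chosen.

## 4 Mapping RBMs into RBMs with weak weights

The exponent in Theorem 2 is also sufficient, and for far more general targets.

**Theorem 3.** *Fix a non-linear activation function of bounded slope and $\eta>0$. Let $P$ be the marginal of an RBM with $N$ visible nodes, $M_0\ge1$ hidden nodes, weights bounded by $W\ge1$, and any activation functions of slope at most $\Lambda_0$, where $\Lambda_0\ge1$. For all $0<w\le1$ and $0<\varepsilon<1$, there is a $w$-weak RBM with the fixed activation function and*

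$$M\le C\,(NM_0W\Lambda_0/\varepsilon)^{d}\,e^{(\pi\tau+\eta)/w}$$

*hidden nodes whose marginal satisfies $\max_{\mathbf v}|\log Q-\log P|\le\varepsilon$. Here $d$ is an absolute constant. The statement is false if $\pi\tau$ is replaced by any smaller number.*

### 4.1 Reduction to waves

A *wave* is a function $a\cos(\boldsymbol\omega\cdot\mathbf v+\alpha)$ with $|a|\le1$. Because $\mathbf v$ is binary, each $\omega_i$ can be reduced modulo $2\pi$ to $[-\pi,\pi]$. For any $t\ge\pi/w$, every wave can therefore be written as

$$a\cos(tx+\alpha),\qquad x=\boldsymbol\theta\cdot\mathbf v,\qquad|\theta_i|\le w.\tag{7}$$

One frequency near $\pi/w$ thus serves for all waves, however large their original coefficients. By Lemma 2, the activation function contains such a frequency with amplitude about $e^{-\pi\tau/w}$. This is the origin of the exponent.

**Proposition 1.** *For every $\eta>0$ and $0<\varepsilon<1$, every wave is uniformly within $\varepsilon$ of an affine function plus the contributions to Eq. (2) of at most $C(N/\varepsilon)^{d'}e^{(\pi\tau+\eta)/w}$ hidden nodes, all $w$-weak. Here $d'$ is an absolute constant.*

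*Proof of Theorem 3 from Proposition 1.* Put $Y=NW$. Each original node contributes a function of an input in $[-Y,Y]$. Subtract its tangent line at zero. Then multiply by a fixed smooth cutoff, rescaled to equal one on $[-Y,Y]$ and to be supported in $(-2Y,2Y)$.

The result has second derivative at most $C\Lambda_0$. Its Fourier coefficients with period $4Y$ are therefore at most $C\Lambda_0Y^2/j^2$. Truncate the series at $|j|\le C\Lambda_0Y^2M_0/\varepsilon$, and split large terms into terms of amplitude at most one. This shows that $\log P$ is within $\varepsilon/4$ of an affine function plus

$$n_0\le C\Lambda_0(NWM_0)^2/\varepsilon\tag{8}$$

waves. Apply Proposition 1 to each wave with error $\varepsilon/(4n_0)$. Normalising the resulting distribution at most doubles the total error of $\varepsilon/2$.

For optimality, note that $\chi=\cos(\pi\sum_iv_i)$ is a wave. By Proposition 1 with $w=1$, the model $P_{\rm par}$ is within $0.01$ in log-probability of an RBM with $W=1$ and $M_0\le CN^{d'}$. Suppose the theorem held with exponent $(\pi\tau-2\eta)/w$. Apply it to this RBM with $\varepsilon=0.01$ and $N=\lceil\sigma/w\rceil$, where $\sigma$ comes from Theorem 2. We would obtain $D(P_{\rm par}\|Q)\le0.02$, while $Me^{-(\pi\tau-\eta)/w}\to0$ as $w\to0$. This contradicts Theorem 2. ∎

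Two obstacles remain in proving Proposition 1. Hidden nodes enter Eq. (2) with coefficient $+1$, so they can be neither subtracted nor taken in fractional amounts. We remove these obstacles in turn, without changing the exponent.

### 4.2 Subtracting hidden nodes

We may assume $\eta<1$. Set $T=\max(T_0,\pi/w)$, and fix an integer $p\ge6+2\tau/\eta$. Put

$$\delta=\delta_1(\varepsilon/N^4)^3e^{-\eta T},\tag{9}$$

where $\delta_1\le\delta_0$ is a small constant to be chosen at the end. In particular $\delta N\le\sqrt\delta$. Take $t\in[T,2T]$ from Lemma 2.

We work with third derivatives, in the supremum norm on $x\in[-N,N]$. Let

$$\mathcal A=\{k_{\beta,c}:|\beta|\le1,\ c\in\mathbb R\},\qquad k_{\beta,c}(x)=\frac{d^3}{dx^3}K(\beta x+c)=\beta^3k(\beta x+c).$$

This set is bounded, path-connected and contains zero. Say that a function has *cost $m$ and error $\epsilon$* if it is within $\epsilon$ of $m$ times the closed convex hull of $\mathcal A$. Costs and errors add when functions are added.

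**Lemma 3.** *Let $\psi$ be real with $|\psi(c)|\le B\,\delta\varphi(\delta c)$. For every $c_0$, the function $x\mapsto\int k(x+c_0+c)\psi(c)\,dc$ has cost $CB\delta^{-3}$ and error $CB\delta^{p/2}$.*

*Proof.* The density $\psi(c)+B\delta\varphi(\delta c)$ is non-negative and has mass at most $2B$. It therefore suffices to show that $-f$ has cost $C\delta^{-3}$ and error $C\delta^{p/2}$, where

$$f(x)=\int k(x+c_0+c)\,\delta\varphi(\delta c)\,dc.$$

Consider the vectors in $\mathbb R^p$ formed by the derivatives of orders $0,\dots,p-1$ of $k_{\pm1,c}$ at zero. We claim that their convex hull contains a neighbourhood of the origin. If not, some non-zero $(\alpha_j)$ has non-negative inner product with all of them. Using both signs gives

$$\sum_{j\text{ odd}}\alpha_jk^{(j)}(c)\ge\Big|\sum_{j\text{ even}}\alpha_jk^{(j)}(c)\Big|\qquad\text{for all }c.$$

The left side is the second derivative of $\sum_{j\text{ odd}}\alpha_jK^{(j+1)}$, which is bounded by Lemma 1. A bounded convex function on $\mathbb R$ is constant, so both sides vanish identically. But the functions $k^{(j)}$ have poles of distinct orders at a zero of $L$, so they are linearly independent. This contradiction proves the claim.

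The function $y\mapsto f(y/\delta)$ has $j$th derivative at most $\|k\|_\infty\|\varphi^{(j)}\|_1$. By the claim, some non-negative combination $h$ of the $k_{\pm1,c}$, of total mass at most $C$, cancels its first $p$ Taylor coefficients. Taylor's theorem then gives

$$|h(\delta x)+f(x)|\le C(\delta N)^p\le C\delta^{p/2}.$$

Finally, $k_{\pm1,c}(\delta x)=\delta^{-3}k_{\pm\delta,c}(x)$, so $h(\delta x)$ has cost $C\delta^{-3}$ and no error. ∎

We apply Lemma 3 twice. First take $\psi=-\delta^{-1}\mathbf 1_{[0,\delta]}$, for which $B=C\delta^{-2}$. Since $k'$ is bounded, $-k_{1,c_0}$ has cost $C\delta^{-5}$ and error $C\delta$. The same holds for every element of $-\mathcal A$, because the map $f(x)\mapsto\beta^3f(\beta x)$ sends $\mathcal A$ into itself and does not increase the norm.

Second, let $H=H_{t,\delta}$, and choose $c_0$ with $|H(c_0)|\ge\frac12\sup_{\mathbb R}|H|$. The function $e^{itx}H(x)$ is bounded and has spectrum in $[-\delta,\delta]$. Bernstein's inequality gives

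$$\big|H(c_0+x)/H(c_0)-e^{-itx}\big|\le2\delta N\le2\sqrt\delta .$$

Hence $\cos(tx+\alpha)$ is within $2\sqrt\delta$ of $\mathrm{Re}\,[e^{-i\alpha}H(c_0+x)/H(c_0)]$. By Eq. (4) and Lemma 2, the latter has the form treated in Lemma 3, with

$$B\le2\delta^{-1}e^{(\tau+\eta)T}\le2\delta^{-2-\tau/\eta}.$$

Our choice of $p$ makes $B\delta^{p/2}\le2\delta$.

In conclusion, all elements of $-\mathcal A$, and all functions $a\cos(tx+\alpha)$ with $|a|\le1$, have cost $m\ge1$ and error $\epsilon_1$, where

$$m=C\delta^{-5}e^{(\tau+\eta)T},\qquad\epsilon_1=C\sqrt\delta.\tag{10}$$

### 4.3 From fractional to whole nodes

Sampling $m$ nodes at random from a convex combination would leave fluctuations of order $\sqrt m$, which is far too large. We use instead the following lemma. Its proof, in the Appendix, adapts a fixed point argument of Kane (2015).

**Lemma 4.** *Let $\mathcal B\subset\mathbb R^D$ be bounded and path-connected, and let it contain a ball around zero. Suppose $-\mathcal B\subset m'\,\mathrm{conv}\,\mathcal B$ with $m'\ge1$. Then every point of $m'\,\mathrm{conv}\,\mathcal B$ is a sum of at most $7Dm'$ elements of $\mathcal B$.*

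*Proof of Proposition 1.* Let $f_0=a\cos(tx+\alpha)$ with $|a|\le1$, and put $r=\epsilon_1/m$.

We first pass to a finite-dimensional space. Cut $[-N,N]$ into at most $CN$ intervals of length at most $\tau/2$. Let $\Pi$ replace a function, on each interval, by its Taylor polynomial at the centre. By Lemma 1, degree $C\log(1/\delta)$ suffices to ensure $\|f-\Pi f\|\le r$ for all $f\in\mathcal A$. These piecewise polynomials, together with $f_0$, span a space $V$ of dimension $D\le CN\log(1/\delta)$. Define

$$\mathcal B=\Pi\mathcal A+\{u\in V:\|u\|\le4r\}.$$

This set is bounded, path-connected and contains a ball around zero.

Any element of $V$ with cost $m$ and error $2\epsilon_1$ is within $4mr$ of $m\,\mathrm{conv}(\Pi\mathcal A)$, and so lies in $m\,\mathrm{conv}\,\mathcal B$. By Eq. (10), this applies to $f_0$ and to every element of $-\Pi\mathcal A$. Lemma 4 therefore applies with $m'=m+1$. Each element of $\mathcal B$ is within $5r$ of $\mathcal A$. It follows that $f_0$ is within $CD\epsilon_1$ of a sum of at most $CDm$ elements of $\mathcal A$.

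The third derivative of the function in Eq. (7) is a sum of $\lceil t^3\rceil$ functions of the form $f_0$. Approximate each of them and integrate three times from zero. For $|x|\le N$ this gives

$$\Big|a\cos(tx+\alpha)-\sum_{\mu=1}^nK(\beta_\mu x-c_\mu)-q(x)\Big|\le CT^3N^4\sqrt\delta\,\log(1/\delta).$$

Here $|\beta_\mu|\le1$, and $q$ is a polynomial of degree at most two with $|q''|\le\Lambda n+t^2$. Since $\sqrt\delta\log(1/\delta)\le C\delta^{1/3}$, Eq. (9) makes the right side at most $\varepsilon$ when $\delta_1$ is small. The number of nodes satisfies

$$n\le CT^3Dm\le C\delta^{-6}e^{(\tau+\eta)T}\le C(N^4/\varepsilon)^{18}e^{(\tau+7\eta)T}.$$

After substituting $x=\boldsymbol\theta\cdot\mathbf v$, all these nodes are $w$-weak.

It remains to produce $q(\boldsymbol\theta\cdot\mathbf v)$. Up to affine terms, this is a pairwise model with couplings of size at most $|q''|w^2$. A node with threshold zero, connected only to $i$ and $j$ with weights $\theta$ and $\pm\theta$, induces affine terms and the coupling

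$$\int_0^\theta\!\!\int_0^{\pm\theta}K''(x+y)\,dy\,dx.$$

Since $K''$ is continuous and positive, these couplings cover $[-w^2/C,w^2/C]$ as $\theta$ ranges over $[0,w]$. Thus $CN^2(1+|q''|)$ further weak nodes produce the pairwise model exactly. Recalling that $T=\max(T_0,\pi/w)$ and renaming $\eta$ completes the proof. ∎

### 4.4 The threshold for RBMs of polynomial size

Theorem 3 gives a polynomial overhead when $w$ is at least of order $1/\log N$. Below this scale no polynomial overhead suffices, even for a constant error in total variation.

**Theorem 4.** *Fix a non-linear activation function of bounded slope and a sequence $w_N\in(0,1]$. For RBMs with this activation function, the following are equivalent.*

1. *$\inf_{N\ge2}w_N\log N>0$.*
2. *Every sequence of RBMs on $N$ visible nodes, with polynomially bounded size and weights, can be approximated within $1/20$ in total variation by $w_N$-weak RBMs of polynomial size.*

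*Proof.* Theorem 3 shows that the first statement implies the second. For the converse, suppose $w_N\log N\to0$ along a subsequence, and put $n=\lfloor\log_2N\rfloor$.

Polynomials of degree less than $n/4$ on $\{0,1\}^n$ form a space of dimension at most $2^{0.82n}$. They therefore have $2^{o(2^n)}$ sign patterns (Cover, 1965). Each pattern is within Hamming distance $2^n/4$ of at most $2^{0.82\cdot2^n}$ Boolean functions. There are $2^{(1-o(1))2^n}$ balanced functions $h:\{0,1\}^n\to\{0,1\}$. For large $n$, we can thus fix a balanced $h$ that differs from every such pattern on more than a quarter of the points.

Identify $\{0,1\}^n$ with the face $v_{n+1}=\dots=v_N=0$, and let $P_h$ be uniform on $h^{-1}(1)$. The Walsh expansion writes $5h$ as a sum of at most $5N$ waves. Apply Proposition 1 with $w=1$ to these waves, and put large negative biases on the other visible nodes. This gives an RBM of polynomial size within $1/20$ of $P_h$ in total variation.

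The second statement would then give a $w_N$-weak RBM of polynomial size $M$ whose marginal $Q$ is within $1/10$ of $P_h$. Lemma 1 and Cauchy's estimates give $|K^{(\ell)}|/\ell!\le C^\ell$ for $\ell\ge2$. Take $\ell=\lceil n/4\rceil$. On the face, Taylor's theorem shows that $\log Q$ is within $M(Cnw_N)^\ell$ of a polynomial $F$ of degree less than $n/4$. Along the subsequence, this error is eventually below $0.01$.

Wherever $h$ differs from the indicator of $F>-n\log2$, we then have $|Q-P_h|\ge0.98\cdot2^{-n}$. This happens on more than $2^n/4$ points. The total variation distance therefore exceeds $0.12$, a contradiction. ∎

## 5 Particular activation functions

### 5.1 Step activation function

For the standard RBM, $L(q)=(1+e^q)/2$, so $\tau=\pi$ and the exponent is $\pi^2/w$. Since $\Lambda=1/4$, the lower bound of Lemma 1 is attained. No non-linear activation function with the same maximal slope has a smaller exponent.

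In this case we can remove $\eta$ from the bounds for parity and give the thresholds explicitly. We use the identity $\int K''(x)e^{itx}dx=\pi t/\sinh\pi t$. Fourier inversion gives

$$A_N(w)\le\frac{w^2}4\int_0^\infty S(t)^{N-2}\frac{t}{\sinh\pi t}\,dt .$$

Suppose $N\ge w^{-2}+2$. For $t=(\pi-2y)/w$ with $0\le y\le\pi/2$, we have $S(t)=\cos y\le e^{-y^2/2}$. Consequently $e^{-\pi t}S(t)^{N-2}\le e^{2\pi^2-\pi^2/w}$ on this range. Using $S\le1$ for larger $t$, we obtain $A_N(w)\le Ce^{-\pi^2/w}$.

For the construction, take the wave in Eq. (7) with $t=\pi/w$. Let $m\ge te^{\pi t}$, and set

$$F(c)=m\Big(c+\frac\gamma t\sin(tc-\alpha)\Big),\qquad\gamma=-\frac{at\sinh\pi t}{\pi m}.$$

Then $|\gamma|\le1/2$, so $F$ is increasing. Define $y_j=F^{-1}(j)$ for $j\in\mathbb Z$.

The function $g(u)=K''(x+F^{-1}(u))$ satisfies $\int|g''|\le Ct/m$. Comparing its sum over the integers with its integral gives

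$$\sum_jK''(x+y_j)=m-at^2\cos(tx+\alpha)+O(t/m).$$

For $|x|\le N$, the terms with $|y_j|>N+2\log m$ total $O(1/m)$, and we discard them. Integrating twice shows that nodes with the remaining thresholds $-y_j$ produce

$$a\cos(tx+\alpha)+mx^2/2+\text{affine terms}+O(tN^2/m).$$

We cancel $mx^2/2$ with $O(mN^2)$ nodes of degree two, as in section 4.3. Error $\varepsilon$ is therefore reached with $O(m(N^2+\log m))$ nodes, where $m=O((e^{\pi^2/w}+N^2/\varepsilon)/w)$.

For example, let $N=\lceil w^{-2}\rceil+2$. Let $M^*$ be the least number of $w$-weak Step nodes that achieves $D(P_{\rm par}\|Q)\le0.1$. The construction and the proof of Theorem 2 give

$$C^{-1}e^{\pi^2/w}\le M^*\le Cw^{-5}e^{\pi^2/w}.$$

### 5.2 ReLU activation function

For the half-Gaussian prior, $L(q)=e^{q^2/2}\,\mathrm{erfc}(-q/\sqrt2)$. The zeros of erfc closest to the real axis are approximately $-1.3548\pm1.9915i$ (Fettis et al., 1973). Hence $\tau\approx2.816$, and the exponent is approximately $8.85/w$, compared with $9.87/w$ for Step nodes.

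With the potentials normalised as in Bulso and Roudi (2021), weak ReLU nodes therefore fit parity with exponentially fewer nodes than weak Step nodes. This holds, for instance, on $N\approx w^{-2}$ visible nodes. The ordering reverses if the hidden variables are rescaled to have the same maximal slope. The scale-invariant quantity $\tau\sqrt\Lambda$ is $\pi/2$ for Step and approximately $2.816$ for ReLU.

### 5.3 Exponential activation function

Poisson nodes have unbounded slope, so sections 2–4 do not cover them. Up to a constant, each contributes $\lambda e^{\boldsymbol\theta\cdot\mathbf v}$ to Eq. (2), where $\lambda=e^{-c}$ is an arbitrary positive number.

**Proposition 2.** *For every $w>0$, every wave is exactly a constant plus the contributions of at most $N(2N+1)$ Exponential nodes, all $w$-weak.*

*Proof.* Write $e^{i\omega_j}-1=a_j+ib_j$, and let $u_j(y)=b_jy-a_jy^2$. The product $\prod_j(1+u_j(y)v_j)$ is a polynomial in $y$ of degree at most $2N$. Its value at $y=i$ is $e^{i\boldsymbol\omega\cdot\mathbf v}$. Interpolate from $2N+1$ sufficiently small real values of $y$, multiply by $ae^{i\alpha}$ and take real parts. This writes the wave as a real linear combination of $2N+1$ functions $e^{\boldsymbol\theta\cdot\mathbf v}$ with $|\theta_j|\le w$.

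To handle negative coefficients, put $r_j=(2v_j-1)\tanh(\theta_j/2)$. Then $1\pm r_j$ is a positive multiple of $e^{\pm\theta_jv_j}$. The telescoping identity

$$-\prod_{j\le N}(1+r_j)=-2^N+\sum_{l=1}^N2^{N-l}(1-r_l)\prod_{j<l}(1+r_j)$$

replaces each negative term by $N$ weak nodes. ∎

By Eq. (8), every target in Theorem 3 can thus be approximated with polynomially many weak Exponential nodes, with a bound independent of $w$. The construction does require very large mean activities $\lambda$ when $w$ is small.

## 6 Summary

For a non-linear activation function of bounded slope, limiting all weights to $w$ multiplies the required number of hidden nodes, in the worst case, by $e^{(\pi\tau+o(1))/w}$, up to polynomial factors. The exponent does not depend on the order of the interactions to be represented. Weak weights therefore do not by themselves force a low order model. At any fixed $w$, polynomially many nodes produce an $N$-spin interaction to any fixed accuracy.

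The similarity between activation functions in Eq. (1) also does not extend to high orders. As $w\to0$, the cost has exponent $\pi^2/w$ for Step nodes and approximately $8.85/w$ for ReLU nodes. For Exponential nodes, the number of nodes needed stays bounded.

## 7 Discussion

The closest work is that of Bulso and Roudi (2021), reviewed by di Sarra et al. (2025), and its continuation by di Sarra and Roudi (2026). The latter study computes moments of the interactions for Gaussian weights. It finds mainly low order models, with the Exponential activation function as an exception. Decelle et al. (2024) give the corresponding mapping for $\pm1$ spins. These works describe the interactions of given or random RBMs, whereas our bounds concern the best possible weak RBM.

Earlier representation results for the standard RBM rely on large weights (Le Roux and Bengio, 2008; Martens et al., 2013; Montúfar and Rauh, 2017). In particular, Martens et al. represent parity with $O(N^2)$ hidden nodes. They also prove a lower bound for the inner product function that scales inversely with the weight bound. Theorem 2 instead grows exponentially in $1/w$, for a target that is easy when weights are unrestricted. Theorem 3 converts any construction of polynomial size and polynomial weights into one of polynomial size and weights $O(1/\log N)$.

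Several ingredients come from the study of feedforward networks. Building waves from shifted copies of an activation function goes back to Irie and Miyake (1988), and quantitative Fourier constructions to Barron (1993). Stinchcombe and White (1990) proved universal approximation with bounded weights. These settings allow signed, real output coefficients, which an RBM lacks. Modular arithmetic was used to reduce weights in threshold circuits by Goldmann et al. (1992). The last step of Theorem 2 is a correlation argument of the kind used by Hajnal et al. (1993). Proposition 2 uses standard polynomial interpolation, and is related to the construction of quadratic size for mixtures of product distributions by Chen and Moitra (2019).

Our results have some limits. The constant $\pi\tau$ is proved sharp for uniform log-probability error and for Kullback–Leibler divergence. For total variation we have located only the threshold $1/\log N$. The polynomial in the general construction has high degree, which section 5.1 suggests can be much reduced. Finally, we bound individual weights and not the total input to a node, and we make no claim that a learning algorithm finds these representations.

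## Appendix: Proof of Lemma 4

Let $\mathcal C$ be the closure of $\mathrm{conv}\,\mathcal B$. Since $\mathcal B$ contains a ball around zero, the convex hull $\mathcal P$ of a sufficiently fine finite net in $\mathcal B$ satisfies $\mathcal C\subset2\mathcal P$.

Triangulate the boundary of $\mathcal P$ without adding vertices. The cones over the simplices give each $y\in\mathbb R^D$ a representation $y=\sum_a\lambda_a(y)\,a$ over the vertices $a$. The coefficients are continuous and non-negative, and at most $D$ of them are non-zero. Their sum is the least $\lambda\ge0$ with $y\in\lambda\mathcal P$.

For each vertex choose a path $\gamma_a:[0,1]\to\mathcal B$ from $0$ to $a$. Define

$$\Psi(y)=\sum_a\Big[\lfloor\lambda_a(y)\rfloor\,a+\gamma_a\big(\lambda_a(y)-\lfloor\lambda_a(y)\rfloor\big)\Big].$$

The map $\Psi$ is continuous, and $\Psi(y)$ is a sum of at most $\sum_a\lambda_a(y)+D$ elements of $\mathcal B$. The hypothesis on $-\mathcal B$ gives

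$$y-\Psi(y)\in D(1+m')\,\mathcal C.$$

Let $f\in m'\,\mathrm{conv}\,\mathcal B$. The map $y\mapsto f+y-\Psi(y)$ sends the compact convex set $f+D(1+m')\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $y$, and at that point $\Psi(y)=f$. Since $y\in2\big(m'+D(1+m')\big)\mathcal P$, the number of summands is at most $2m'+2D(1+m')+D\le7Dm'$. ∎
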